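\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\arank}{arank}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp Rank Bounds for Explanations of\\ Mixed Strategy Behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barman, Bhaskar, Echenique and Wierman showed that observed mixed strategies can be explained as strict Nash equilibria of a game of low player rank under any of three structural conditions. Two of the conditions, and the bound that combines all three, require linearly independent observations. The authors asked whether this requirement can be removed.

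We give a stronger bound in terms of the bipartite graph that records which pure strategies of the row player occur in which observations. Suppose its vertices can be ordered so that every strategy has at most $p$ earlier neighbors and every observation has at most $q$. If the data set is rationalizable and the column player's observed strategies are linearly independent, then player rank $p+q+\max\{p,q\}$ suffices. This is exactly the worst case whenever $p+q\ge1$. If the column player's strategies satisfy $\nu$ independent linear relations, an additional $2\nu(q+1)\binom{2\nu+p}{p}$ suffices. For $q\ge2$ and $\nu=(p+1)g$ with an integer $g\ge2$, the resulting bound is optimal up to a factor depending only on $p$. In particular, without independence even supports of size two can force arbitrarily large player rank.
\end{abstract}

\section{Introduction}

Finding a Nash equilibrium of a two-player game is PPAD-complete~\cite{CDT}. This limits the appeal of equilibrium as a description of how people play a given game. An analyst, however, usually has a record of play and no payoff table. The analyst is free to choose any game that fits the record, and may look for one whose equilibria are easy to find.

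Barman, Bhaskar, Echenique and Wierman~\cite{BBEW} studied this problem for observed mixed strategies. They measure the difficulty of a game by its \emph{player rank}, the smaller of the ranks of its two payoff matrices. The extreme equilibria of an $n\times n$ game of player rank $k$ can be listed in time $n^{O(k)}$~\cite{GJM}. They prove that a rationalizable data set can be explained with player rank at most the dimension of the span of either player's observed strategies. For \emph{generic} data they also prove the bound $2s+1$, where $s$ bounds one player's support sizes, and the bound $2\kappa$, where $\kappa$ is the chromatic number of the intersection graph of the supports. Their most general bound for generic data is $2\sigma+1$. Here the \emph{composite number} $\sigma$ is obtained by splitting the data into three parts and adding the dimension of the first, the support size of the second and the chromatic number of the third.

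Two things are left open by these results. First, all of the parameters can be polynomially large in $n$ even when strategies and observations are linked as sparsely as in a tree. Second, genericity is used as linear independence, so it allows at most $n$ observations and no linear relation among them. Removing it is posed as a problem in the last section of~\cite{BBEW}. This paper addresses both points.

\paragraph{Summary of results.}
The \emph{support graph} joins each observation to the pure strategies that the row player uses in it. We call it \emph{$(p,q)$-degenerate} if, in some ordering of all its vertices, each strategy has at most $p$ earlier neighbors and each observation has at most $q$. Degrees may be arbitrarily large on both sides. Put
\[
\rho(p,q)=p+q+\max\{p,q\}.
\]
Consider a rationalizable data set with a $(p,q)$-degenerate support graph.

\begin{itemize}
\item If the column player's observed strategies are linearly independent, player rank $\rho(p,q)$ suffices (Theorem~\ref{thm:main}). For every $p,q$ with $p+q\ge1$, some such data set requires this rank (Theorem~\ref{thm:lb}). For $d$-degenerate support graphs the worst case is therefore exactly $3d$.
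\item If those strategies satisfy $\nu$ independent linear relations, player rank $\rho(p,q)+2\nu(q+1)\binom{2\nu+p}{p}$ suffices (Theorem~\ref{thm:dep}). For $q\ge2$ and $\nu=(p+1)g$ with an integer $g\ge2$, rank $(q-1)g^{p+1}$ can be necessary (Theorem~\ref{thm:lbdep}). In particular, for supports of size at most $s$ and $s,\nu\ge2$, the worst case lies between $(s-1)\nu$ and $2s+2(s+1)\nu$.
\end{itemize}

For generic data our bound, extended to allow exceptional vertices, is at most $2\sigma$. It can be $3$ when $\sigma$ is about $\sqrt n$ (Section~\ref{s.unify}). The main step of the proof shows that three extra dimensions are enough to add one earlier neighbor to every vertex on \emph{both} sides of the graph. The usual polynomial construction spends two dimensions on one side.

The sharp bound is an existence statement over the reals, and we do not bound the bit length of its payoffs. Appendix~\ref{s.poly} gives a polynomial-time construction for rational data, with $2(p+q)+1$ in place of $\rho(p,q)$.

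\paragraph{Related work.}
The model and the question are from~\cite{BBEW}, and we know of no later improvement of its rank bounds. The same authors treat pure strategies and the rank of the sum of the payoff matrices in~\cite{BBEW2}. Work on inverse game theory~\cite{KS,ZCL} computes or describes the games consistent with observed equilibria.

For independent observations our problem is a minimum rank problem for nonnegative matrices with prescribed zeros. Its connection with polytopes is developed by Fang et al.~\cite{Fang}. The case $p=0$ or $q=0$ of that matrix problem is classical. The upper bound is the neighborliness of cyclic polytopes~\cite{Gale}, and a similar polynomial construction bounds sign rank in~\cite{AFR}. The lower bound is Radon's theorem. Wang et al.~\cite{Wang} recently recorded both facts in the language of retrieval. The closest two-sided result we know is due to Chanpuriya et al.~\cite{Chan}, who bound sign rank quadratically in the arboricity by multiplying two polynomial matrices entrywise. In our notation their construction gives a matrix of rank at most $(2p+1)(2q+1)$. We obtain $\rho(p,q)+1$, which is optimal.

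Building vector representations along a vertex ordering goes back at least to Lov\'asz, Saks and Schrijver~\cite{LSS}. Rastanawi, Sinn and Ziegler~\cite{RSZ} use degenerate orderings of incidence graphs to show that a Jacobian has full rank, and Lemma~\ref{lem:step} uses the same idea. Our treatment of dependent observations uses the skew set-pair inequality of Frankl~\cite{Frankl} and Kalai~\cite{Kalai}. It is related to Marcus's problem on positive spanning sets that survive deletions, where superlinear growth also occurs; see~\cite{WZ}.

\section{Preliminaries}

\textbf{Bimatrix games.}
A game is a pair $(A,B)$ of real $n\times n$ matrices, and its player rank is $\min\{\rank A,\rank B\}$. We write $\Delta^n$ for the set of probability vectors on $[n]=\{1,\dots,n\}$, $e_i$ for the $i$th unit vector and $u_j$ for the uniform distribution on $[j]$. For a vector $w$, $\argmax w$ is the set of coordinates at which $w$ is largest. As in~\cite{BBEW}, a pair $(x,y)$ is a \emph{strict} Nash equilibrium if
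\[
\argmax Ay=\Supp(x)\qquad\text{and}\qquad\argmax B^Tx=\Supp(y).
\]

\medskip\noindent\textbf{Observed behavior.}
A data set $\D$ consists of observations $(x_k,y_k)\in\Delta^n\times\Delta^n$ for $k\in[m]$. A game \emph{rationalizes} $\D$ if every observation is a strict Nash equilibrium of it. We say that $A$ \emph{explains the row player} if $\argmax Ay_k=\Supp(x_k)$ for all $k$. The conditions on $A$ and on $B$ are separate. So, for rationalizable $\D$, it is enough to find a low-rank $A$ that explains the row player. All our results also hold with the players exchanged.

Let $Y$ be the matrix with columns $y_1,\dots,y_m$. The \emph{nullity} of $\D$ is $\nu=m-\rank Y$. We call $\D$ \emph{generic} if $x_1,\dots,x_m$ are linearly independent and so are $y_1,\dots,y_m$. This is how genericity is used in the proofs of~\cite{BBEW}. A generic data set has nullity zero. It is also rationalizable, because the vectors $Ay_k$ and $B^Tx_k$ can be prescribed freely.

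\medskip\noindent\textbf{Support graphs.}
All graphs are finite and bipartite, and we call the vertices on the two sides \emph{rows} and \emph{columns}. The support graph $G(\D)$ has rows $i\in[n]$ and columns $k\in[m]$, with $i$ adjacent to $k$ when $i\in\Supp(x_k)$. Thus a column of the graph is an observation.

\begin{definition}
A graph is \emph{$(p,q)$-degenerate} if its vertices can be ordered so that each row has at most $p$ earlier neighbors and each column has at most $q$.
\end{definition}

Such an ordering, when it exists, is found by repeatedly deleting a row of degree at most $p$ or a column of degree at most $q$, and reversing the order of deletion. The $(d,d)$-degenerate graphs are the $d$-degenerate bipartite graphs in the usual sense. For $d=1$ they are the forests.

\begin{definition}
A \emph{slack matrix} of a graph is a nonnegative matrix $N$, indexed by the rows and columns of the graph, with $N_{ik}=0$ exactly when $ik$ is an edge. A \emph{representation} in $\R^r$ is a map $\phi$ from the vertices to $\R^r$ such that $N_{ik}=\ip{\phi(i)}{\phi(k)}$ is a slack matrix.
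\end{definition}

A representation in $\R^r$ exists exactly when some slack matrix has rank at most $r$. We write $N_i$ for row $i$ of $N$. The dimension of the affine hull of the rows is denoted $\arank N$, so that $\arank N=\rank(\one N_1-N)$.

\section{Warmup Result: From Payoffs to Slack Matrices}

We first restate the problem in terms of the amounts by which pure strategies fall short of a best response. Fix an $m\times\nu$ matrix $Z$ whose columns form a basis of $\ker Y$. Conditions involving $Z$ are vacuous when $\nu=0$.

\begin{lemma}\label{lem:slack}
\begin{enumerate}
\item[(i)] If $A$ explains the row player, then $G(\D)$ has a slack matrix $N$ such that $\rank N\le\rank A+1$ and all rows of $NZ$ are equal.
\item[(ii)] If $N$ is a slack matrix of $G(\D)$ and all rows of $NZ$ are equal, then a matrix of rank at most $\arank N$ explains the row player.
\end{enumerate}
\end{lemma}

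\begin{proof}
For (i), let $\pi_k$ be the largest entry of $Ay_k$ and take $N=\one\pi^T-AY$. Then $NZ=\one\pi^TZ$.

For (ii), put $P=\one N_1-N$. Supports are nonempty, so column $k$ of $P$ is largest exactly on $\Supp(x_k)$. Since $PZ=0$, we have $P=PY^+Y$, where $Y^+$ is the pseudoinverse. Take $A=PY^+$.
\end{proof}

\begin{lemma}\label{lem:affine}
Let $G^+$ be $G$ with one isolated column added. If $G^+$ has a slack matrix of rank at most $r+1$, then $G$ has a slack matrix $N$ with $\arank N\le r$.
\end{lemma}

\begin{proof}
Scale the rows so that the added column has all entries $1$. The rows now lie in an affine hyperplane of the row space. Delete the added column.
\end{proof}

Adding an isolated vertex preserves $(p,q)$-degeneracy. The last ingredient of the warmup is the classical polynomial construction, which is also behind the support-size bound of~\cite{BBEW}.

\begin{lemma}\label{lem:base}
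Every $(0,d)$-degenerate or $(d,0)$-degenerate graph has a representation in $\R^{2d+1}$.
\end{lemma}

\begin{proof}
By symmetry, consider a $(0,d)$-degenerate graph. Each column $k$ has a neighborhood $S_k$ of size at most $d$. Label the rows by distinct integers and put $N_{ik}=\prod_{j\in S_k}(i-j)^2$. Every column of $N$ is a polynomial in $i$ of degree at most $2d$.
\end{proof}

\section{Main Results: Rationalizations with Low Player Rank}

\subsection{Observations with Low Degeneracy}

We begin with data sets of nullity zero.

\begin{theorem}\label{thm:main}
Let $\D$ be rationalizable, and suppose that $y_1,\dots,y_m$ are linearly independent. If $G(\D)$ is $(p,q)$-degenerate, then $\D$ is rationalized by a game of player rank at most $\rho(p,q)=p+q+\max\{p,q\}$.
\end{theorem}

Theorem~\ref{thm:lb} shows that the bound is attained. Its combinatorial content is the following statement.

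\begin{proposition}\label{prop:graph}
Every $(p,q)$-degenerate graph has a representation in $\R^{\rho(p,q)+1}$.
\end{proposition}

The proof removes a forest from the graph, lowering both $p$ and $q$ by one, and then restores the forest with three new coordinates. Those coordinates must almost vanish on the other edges of the graph. We arrange this by choosing the forest together with a left-to-right layout.

An \emph{ordered forest} is a rooted forest in which the trees, and the children of each vertex, are ordered from left to right. If neither of two vertices is an ancestor of the other, then one of them is \emph{left of} the other in the resulting layout. This relation never holds between an ancestor and its descendant.

\begin{lemma}\label{lem:forest}
Fix an ordering of the vertices of a graph $G$. There is an ordered spanning forest $F\subseteq G$ with the following properties.
\begin{enumerate}
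\item[(i)] A vertex with no earlier neighbor is a root. The parent of any other vertex is one of its earlier neighbors.
\item[(ii)] If $ik$ is an edge of $G$ outside $F$, with $i$ a row and $k$ a column, then $i$ is left of $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Insert the vertices in the given order. A vertex with no earlier neighbor starts a new tree. Otherwise let $S$ be the set of earlier neighbors of the new vertex $v$. Let $S'$ consist of the members of $S$ that have no proper ancestor in $S$.

If $v$ is a column, let $w$ be the rightmost member of $S'$, and make $v$ the rightmost child of $w$. Any other member of $S$ is a descendant of $w$ or is left of $w$. In both cases it is left of $v$. If $v$ is a row, make it the leftmost child of the leftmost member of $S'$. By the same argument $v$ is left of every other member of $S$. Later insertions do not change these relations.
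\end{proof}

The next lemma supplies the three coordinates. Given an ordered forest $F$ whose edges join rows to columns, call a map $\psi$ from its vertices to $\R^3$ an \emph{$\eps$-model} if, for every row $i$ and column $k$, the number $M_{ik}=\ip{\psi(i)}{\psi(k)}$ satisfies
\begin{equation}\label{eq:model}
\begin{aligned}
|M_{ik}+1|&<\eps &&\text{if $ik$ is an edge of $F$,}\\
M_{ik}&>-\eps &&\text{if $ik$ is not an edge of $F$,}\\
|M_{ik}|&<\eps &&\text{if $i$ is left of $k$.}
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:model}
Every such ordered forest has an $\eps$-model for every $\eps>0$.
\end{lemma}

\begin{proof}
Call a model of a tree with root $o$ \emph{normal} if
\begin{enumerate}
\item[(a)] $\psi(v)_1>0$ for every vertex $v$;
\item[(b)] $\psi(o)_2=0$ and $\psi(o)_3>0$;
\item[(c)] $\psi(v)_2>0$ for every $v\ne o$ on the same side of the bipartition as $o$.
\end{enumerate}
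We show by induction that every tree has a normal $\eps$-model. For a single vertex take $(1,0,1)$. The induction has three steps, and the first of them also passes from trees to forests.

\emph{Step 1: placing trees side by side.}
Let $T_1,\dots,T_K$ be trees with normal $\eps$-models, listed from left to right, and let $L>1$. For $a=1,2,3$, multiply coordinate $a$ of each row of $T_j$ by $L^{(4-a)j}$, and coordinate $a$ of each column of $T_j$ by $L^{-(4-a)j}$. This preserves the sign of every coordinate and every row--column product within a tree.

Take a row of $T_j$ with original vector $x$ and a column of $T_l$ with original vector $y$. Their product becomes
\[
L^{3(j-l)}x_1y_1+L^{2(j-l)}x_2y_2+L^{j-l}x_3y_3.
\]
As $L\to\infty$, this tends to $0$ if $j<l$. It tends to $+\infty$ if $j>l$, by (a). For large $L$ we thus have an $\eps$-model of the forest $T_1,\dots,T_K$ that is normal on each tree.

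\emph{Step 2: adding a root.}
Let $o$ have children $v_1,\dots,v_K$, and apply Step~1 to their subtrees. Let $U$ be the side of the bipartition that contains $o$, and let $W$ be the other side. The vertices of $W$ have positive second coordinate, except for the $v_j$. These have second coordinate zero and positive third coordinate. Hence we can fix $\delta>0$ with
\begin{equation}\label{eq:delta}
\psi(w)_2+\delta\,\psi(w)_3>0\qquad\text{for all }w\in W.
\end{equation}
Put $\psi(o)=(0,H,0)$, and change the second coordinate of each $\psi(v_j)$ to $-1/H$. For large $H$, the strict inequalities \eqref{eq:model} among the old vertices still hold, and so does \eqref{eq:delta}. The product of $\psi(o)$ with each $\psi(v_j)$ is $-1$, and its product with any other vertex of $W$ is positive. The root is neither left nor right of any vertex. So $\psi$ is an $\eps$-model of the whole tree.

\emph{Step 3: restoring normality.}
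The vertices of $U\setminus\{o\}$ have positive first coordinate. Fix $\gamma>0$ so small that $\psi(u)_1+\gamma\psi(u)_2>0$ for all of them. Transform the vectors $x$ of $U$ and the vectors $y$ of $W$ by
\[
x\mapsto(x_1+\gamma x_2,\;x_1,\;\delta x_2-x_3),\qquad
y\mapsto(y',\;y_1-y',\;-y_3),\quad\text{where }y'=\frac{y_2+\delta y_3}{\gamma}.
\]
Expanding shows that $\ip xy$ is unchanged. The root is sent to $(\gamma H,0,\delta H)$, which gives (b). Property (a) follows from the choice of $\gamma$ and from \eqref{eq:delta}. Property (c) holds because the new second coordinate on $U$ is the old first coordinate.
\end{proof}

A model is only approximate, whereas equilibrium requires exact ties. The ordering of the vertices lets us correct the errors.

\begin{lemma}\label{lem:step}
Let $p,q\ge1$. If every $(p-1,q-1)$-degenerate graph has a representation in $\R^r$, then every $(p,q)$-degenerate graph has a representation in $\R^{r+3}$.
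\end{lemma}

\begin{proof}
Let $G$ be $(p,q)$-degenerate, and fix an ordering that shows this. Take $F$ from Lemma~\ref{lem:forest}, and let $G'$ be $G$ with the edges of $F$ removed. The same ordering shows that $G'$ is $(p-1,q-1)$-degenerate. Let $E'(v)$ be the set of earlier neighbors of $v$ in $G'$.

We claim that $G'$ has a representation $\phi^0$ in $\R^r$ such that, for every $v$, the vectors $\phi^0(w)$ with $w\in E'(v)$ are linearly independent. For each $v$ and each $w\in E'(v)$, append to the ordering a new vertex on the side of $v$, adjacent exactly to $E'(v)\setminus\{w\}$. The enlarged graph is still $(p-1,q-1)$-degenerate, so it has a representation in $\R^r$. The products between $E'(v)$ and the vertices added for $v$ form a diagonal matrix with positive diagonal. This proves the claim.

Now consider unknowns $\phi(v)\in\R^r$ and $\lambda_v\in\R$, parameters $\mu_{vw}$ indexed by the edges of $G$, and the equations
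\begin{equation}\label{eq:system}
\ip{\phi(v)}{\phi(w)}+\lambda_v\lambda_w\,\mu_{vw}=0\qquad\text{for every edge $vw$ of $G$.}
\end{equation}
Let $\mu^0$ be $-1$ on the edges of $F$ and $0$ on the edges of $G'$. Set $\lambda^0_v=1$ at the roots of $F$, and set $\lambda^0_v=\ip{\phi^0(v)}{\phi^0(w)}/\lambda^0_w$ when $w$ is the parent of $v$. These numbers are positive, since edges of $F$ are non-edges of $G'$. Then $(\phi^0,\lambda^0)$ solves \eqref{eq:system} for $\mu=\mu^0$.

At this solution the Jacobian with respect to $(\phi,\lambda)$ has full row rank. To see this, group the equations by the later endpoint $v$ of the edge. The group of $v$ involves only $v$ and earlier vertices, so the Jacobian is block triangular. For a root the group is empty. For any other $v$, the diagonal block has the rows $(\phi^0(w),0)$ for $w\in E'(v)$, and the row $(\phi^0(w),-\lambda^0_w)$ for the parent $w$. These rows are linearly independent.

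Let $\psi$ be an $\eps$-model of $F$, and put $\mu_{vw}=\ip{\psi(v)}{\psi(w)}$ on the edges of $G$. By \eqref{eq:model} and Lemma~\ref{lem:forest}(ii), $\mu$ is within $\eps$ of $\mu^0$ in every coordinate. For small $\eps$, the implicit function theorem gives a solution $(\phi,\lambda)$ of \eqref{eq:system} that tends to $(\phi^0,\lambda^0)$ as $\eps\to0$. Assign to each vertex $v$ the vector
\[
\bigl(\phi(v),\;\lambda_v\psi(v)\bigr)\in\R^{r+3}.
\]
The product across an edge of $G$ is zero by \eqref{eq:system}. For a nonadjacent row $i$ and column $k$ the product is at least $\ip{\phi(i)}{\phi(k)}-\eps\lambda_i\lambda_k$. This tends to $\ip{\phi^0(i)}{\phi^0(k)}>0$, so it is positive for small $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graph} and Theorem~\ref{thm:main}]
Use induction on $\min\{p,q\}$. Lemma~\ref{lem:base} is the base case. Lemma~\ref{lem:step} is the inductive step, because $\rho(p,q)=\rho(p-1,q-1)+3$. This proves the proposition.

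Applying the proposition to $G(\D)^+$ and using Lemma~\ref{lem:affine}, we get a slack matrix $N$ of $G(\D)$ with $\arank N\le\rho(p,q)$. Since $\nu=0$, Lemma~\ref{lem:slack}(ii) gives a matrix $A$ of rank at most $\rho(p,q)$ that explains the row player. Take $B$ from any rationalization of $\D$.
\end{proof}

\subsection{Observations with Linear Dependencies}

We now drop the independence assumption. The next theorem applies to every rationalizable data set, and it reduces to Theorem~\ref{thm:main} when $\nu=0$.

\begin{theorem}\label{thm:dep}
Let $\D$ be a rationalizable data set of nullity $\nu$. If $G(\D)$ is $(p,q)$-degenerate, then $\D$ is rationalized by a game of player rank at most
\[
\rho(p,q)+2\nu(q+1)\binom{2\nu+p}{p}.
\]
\end{theorem}

If the row player's supports have size at most $s$, the graph is $(0,s)$-degenerate and the bound is $2s+2(s+1)\nu$. If each pure strategy lies in at most $\kappa$ supports, the graph is $(\kappa,0)$-degenerate and the bound is $2\kappa+2\nu\binom{2\nu+\kappa}{\kappa}$. This covers data of row chromatic number $\kappa$. Theorem~\ref{thm:lbdep} shows that, for fixed $p$ and $q\ge2$, the growth rate $\nu^{p+1}$ in Theorem~\ref{thm:dep} cannot be improved.

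The proof corrects a low-rank slack matrix so that it respects the dependencies. Each row can be corrected on at most $2\nu$ columns. The following known inequality bounds the number of different sets of columns that we need.

\begin{lemma}[Frankl~\cite{Frankl}, Kalai~\cite{Kalai}]\label{lem:skew}
Let $E_1,\dots,E_J$ be sets of size at most $a$, and let $K_1,\dots,K_J$ be sets of size at most $b$. If $E_j\cap K_j=\emptyset$ for all $j$, and $E_l\cap K_j\ne\emptyset$ whenever $j<l$, then $J\le\binom{a+b}{a}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Fix an ordering that shows $(p,q)$-degeneracy. Proposition~\ref{prop:graph} and Lemma~\ref{lem:affine} give a slack matrix $N^0$ with $\arank N^0\le\rho(p,q)$. Lemma~\ref{lem:slack}(i) gives a slack matrix $\hat N$ such that all rows of $\hat NZ$ equal one vector $c\in\R^\nu$.

Let $z_k$ be row $k$ of $Z$. For a row $i$ of the graph, let $C_i$ be the set of columns not adjacent to $i$, and let $W_i$ be the span of $\{z_k:k\in C_i\}$. Then
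\begin{equation}\label{eq:c}
c=\sum_{k\in C_i}\hat N_{ik}z_k\quad\text{with all coefficients positive,}\qquad\text{and}\qquad N^0_iZ\in W_i.
\end{equation}

\emph{Grouping the rows.}
We remove the rows in rounds. In round $j$, choose a remaining row $i_j$ for which $\dim W_{i_j}$ is largest. Choose $I_j\subseteq C_{i_j}$ indexing a basis of $W_{i_j}$. By \eqref{eq:c}, for small $\delta>0$ the vector $c-\delta\sum_{k\in I_j}z_k$ is a nonnegative combination of the $z_k$ with $k\in C_{i_j}$. By Carath\'eodory's theorem for cones, at most $\nu$ of them are needed. We therefore obtain a set $K_j$ and a nonnegative row vector $h^j$ supported on $K_j$ such that
\[
I_j\subseteq K_j\subseteq C_{i_j},\qquad|K_j|\le2\nu,\qquad h^jZ=c,\qquad h^j_k>0\text{ for }k\in I_j.
\]
Remove all remaining rows that have no neighbor in $K_j$, and call them \emph{regular} in round $j$. They include $i_j$. Then remove all remaining rows that are earlier neighbors of a column in $K_j$, and call them \emph{exceptional}. There are at most $2\nu q$ exceptional rows in each round.

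A row that survives round $j$ has a neighbor in $K_j$ and comes after every such neighbor. Let $E_j$ be the set of earlier neighbors of $i_j$. Then $|E_j|\le p$ and $E_j\cap K_j=\emptyset$, while $E_l\cap K_j\ne\emptyset$ for $l>j$. By Lemma~\ref{lem:skew}, the number $J$ of rounds is at most $\binom{2\nu+p}{p}$.

\emph{Correcting the rows.}
We build $N=\eps N^0+H$ for a small $\eps>0$. For an exceptional row, put $H_i=\hat N_i-\eps N^0_i$, so that $N_i=\hat N_i$.

Let $i$ be regular in round $j$. Since $K_j\subseteq C_i$, we have $W_{i_j}\subseteq W_i$, and the choice of $i_j$ forces equality. By \eqref{eq:c} there is a row vector $\theta^i$ supported on $I_j$ with $\theta^iZ=N^0_iZ$. Put $H_i=h^j-\eps\theta^i$. For small $\eps$ this vector is nonnegative, and it is supported on $K_j\subseteq C_i$. Hence $N_i$ has the same zeros as $N^0_i$, is positive elsewhere, and satisfies $N_iZ=c$.

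Thus $N$ is a slack matrix and all rows of $NZ$ are equal. In each round, the regular rows of $H$ span at most $2\nu$ dimensions and the exceptional rows span at most $2\nu q$. Therefore
\[
\arank N\le\arank N^0+\rank H\le\rho(p,q)+2\nu(q+1)J.
\]
Lemma~\ref{lem:slack}(ii) gives $A$, and we take $B$ from any rationalization.
\end{proof}

\subsection{A Unifying Result}\label{s.unify}

When the nullity is zero, a strategy or observation that does not fit the ordering can be set aside at a cost of one.

\begin{corollary}\label{cor:t}
Let $\D$ be rationalizable, with $y_1,\dots,y_m$ linearly independent. If deleting $t$ vertices makes $G(\D)$ $(p,q)$-degenerate, then $\D$ is rationalized by a game of player rank at most $t+\rho(p,q)$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:graph} to $G(\D)^+$ without those $t$ vertices. Fill in the missing rows and columns with zeros on edges and ones elsewhere. The rank grows by at most $t$. Now apply Lemmas~\ref{lem:affine} and~\ref{lem:slack}(ii).
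\end{proof}

For generic data this improves the composite bound $2\sigma+1$ of~\cite{BBEW}. Up to exchanging the players, $\sigma=t+s+\kappa$ for a partition $\D=\D_1\cup\D_2\cup\D_3$ of the following kind. The strategies $y_k$ in $\D_1$ span a space of dimension $t$, so $|\D_1|=t$. The row player's supports in $\D_2$ have size at most $s$. The intersection graph of the row player's supports in $\D_3$ has chromatic number $\kappa$, so each pure strategy lies in at most $\kappa$ of them.

Delete $\D_1$. List $\D_3$ first, then the pure strategies, then $\D_2$. This ordering is $(\kappa,s)$-degenerate, so Corollary~\ref{cor:t} gives player rank at most
\[
\sigma+\max\{\kappa,s\}\le2\sigma.
\]
The composite number thus corresponds to orderings with three layers, while our bound allows any ordering.

The difference can be large. Let $n=K^2+1$, and split $[n]\setminus\{n\}$ into $K$ blocks of size $K$. Let $x_k=y_k$ be uniform on block $k$ together with the strategy $n$. The data set is generic, its dimension and chromatic number are $K$, and its supports have size $K+1$. A partition with $\D_2\ne\emptyset$ costs at least $K+1$, and any other partition costs $K$, so $\sigma=K$. Each of these bounds from~\cite{BBEW} is therefore at least $\sqrt{n-1}$. The support graph is a tree, and Theorem~\ref{thm:main} gives player rank at most $3$.

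\section{Lower Bounds on Player Rank}

Our first lower bound matches Theorem~\ref{thm:main} and Corollary~\ref{cor:t} exactly.

\begin{theorem}\label{thm:lb}
Let $p,q,t\ge0$ with $p+q\ge1$. There is a rationalizable data set of nullity zero whose support graph is $(p,q)$-degenerate after deleting $t$ vertices, and all of whose rationalizations have player rank at least $t+\rho(p,q)$. If $p\ge1$, the data set can be taken to be generic.
\end{theorem}

The second shows that the dependence on the nullity is necessary.

\begin{theorem}\label{thm:lbdep}
Let $p\ge0$, $q\ge2$ and $g\ge2$ be integers. There is a rationalizable data set of nullity $\nu=(p+1)g$ with a $(p,q)$-degenerate support graph, all of whose rationalizations have player rank at least $(q-1)g^{p+1}$.
\end{theorem}

For these parameters the bound of Theorem~\ref{thm:dep} is at most $(q-1)g^{p+1}$ times a function of $p$ alone. Taking $p=0$ and $q=2$ shows that genericity cannot simply be deleted from the support-size theorem of~\cite{BBEW}.

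A lower bound on player rank must hold for both payoff matrices. The next lemma lets us work with the row player only. It uses the nested supports from the lower bound of~\cite{BBEW}.

\begin{lemma}\label{lem:pad}
Let $S_1,\dots,S_m\subseteq[a]$ be nonempty, and let $y_1,\dots,y_m\in\Delta^b$. Suppose that some $a\times b$ matrix $\hat A$ satisfies $\argmax\hat Ay_k=S_k$ for all $k$, and that every such matrix has rank at least $r$. Then there is a rationalizable data set such that:
\begin{enumerate}
\item[(i)] every rationalization has player rank at least $r$;
\item[(ii)] the nullity is $m-\rank[y_1\cdots y_m]$;
\item[(iii)] the support graph is the incidence graph of the $S_k$, together with isolated edges and isolated rows;
\item[(iv)] the row player's strategies are linearly independent if the indicator vectors of the $S_k$ are.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $n=\max\{a,b\}+r+1$, and pad vectors with zeros. The matrix $T=(I+u_b\one^T)/2$ is invertible on $\R^b$, and $Ty_k$ is a probability vector with support $[b]$. Let $x_k$ be uniform on $S_k$. Take the observations
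\[
(x_k,Ty_k)\quad(k\in[m]),\qquad(e_{a+l},u_{b+l})\quad(l\in[r+1]).
\]
The vectors $u_{b+l}$ are independent modulo $\R^b$, and the vectors $e_{a+l}$ are independent modulo $\R^a$. This gives (ii) and (iv), and (iii) is immediate.

To rationalize the data, let the first $b$ columns of $A$ equal $\hat AT^{-1}$ in the top $a$ rows and a sufficiently negative constant below. Choose the next columns one at a time so that $Au_{b+l}=e_{a+l}$. Let each of the first $a$ rows of $B$ be the indicator vector of $[b]$, and let row $a+l$ be the indicator vector of $[b+l]$. All other entries are zero.

Now let $(A,B)$ be any rationalization. The top left $a\times b$ block of $A$, multiplied by $T$, satisfies the condition on $\hat A$. Hence $\rank A\ge r$. The $r\times r$ matrix with entries $B_{a+l,1}-B_{a+l,\,b+j+1}$, for $l,j\in[r]$, is zero for $j<l$ and positive for $j=l$. It is nonsingular, so $\rank B\ge r$.
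\end{proof}

When $p+q\ge1$, adding isolated edges and isolated rows preserves $(p,q)$-degeneracy.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Put $d=\max\{p,q\}$ and $f=t+\min\{p,q\}$. Build a graph as follows.
\begin{itemize}
\item Take columns $h_1,\dots,h_f$.
\item Take rows $w_1,\dots,w_f$, with $w_j$ adjacent to $h_l$ exactly when $l\ne j$. Take also a set $X$ of $2d+1$ rows, each adjacent to every $h_l$.
\item For each $S\subseteq X$ with $|S|\le d$, take a column $c_S$ adjacent exactly to $S$.
\end{itemize}
After deleting $t$ of the $h_l$, the order of this list is $(\min\{p,q\},d)$-degenerate.

The rows of any slack matrix of this graph are linearly independent. Indeed, suppose that some nontrivial combination of them vanishes. Column $h_j$ shows that the coefficient of $w_j$ is zero. Let $S$ and $S'$ be the sets of rows in $X$ with positive and negative coefficients. Changing sign if necessary, assume $|S|\le|S'|$. Then $|S|\le d$ and $S'\ne\emptyset$, so the combination is negative in column $c_S$, a contradiction. Every slack matrix therefore has rank at least $f+2d+1=t+\rho(p,q)+1$.

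If $p>q$, exchange rows and columns, which does not affect this bound. If $p\ge1$, give every column a new row adjacent only to it, placed last in the ordering. This makes the indicator vectors of the neighborhoods linearly independent. If $p=0$, only $c_\emptyset$ has no neighbor, and we give it a new row placed first. In both cases the degeneracy condition and the rank bound are preserved.

Let $S_k$ be the neighborhoods of the columns, and let $y_k=e_k\in\Delta^m$. The incidence matrix $\hat A$ satisfies $\argmax\hat Ay_k=S_k$. As in Lemma~\ref{lem:slack}(i), every matrix with this property has rank at least $t+\rho(p,q)$. Lemma~\ref{lem:pad} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbdep}]
We design $\nu$ linear relations that force a large diagonally dominant submatrix in the slack matrix.

\emph{The graph.}
Let $\Omega=[g]^{p+1}$, with elements $\alpha=(\alpha_0,\dots,\alpha_p)$. The columns are
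\[
h_{j,a}\quad(j\in[p],\ a\in[g]),\qquad c_\beta\quad(\beta\in\Omega),\qquad v_{\beta,l}\quad(\beta\in\Omega,\ l\in[q-1]).
\]
One row, called $*$, is adjacent to all columns. For each $\alpha\in\Omega$ and $l\in[q-1]$ there is a row $(\alpha,l)$. It is adjacent to $h_{j,\alpha_j}$ for $j\in[p]$, to $c_\alpha$, and to $v_{\alpha,l'}$ for $l'\ne l$. List $*$ first, then the $h_{j,a}$, then the other rows, then the other columns. This ordering is $(p,q)$-degenerate.

\emph{The relations.}
Let $\eta=1/(4p+4)$. For a vector $w$ indexed by the columns, write $V_\beta=\sum_lw(v_{\beta,l})$ and $V=\sum_\beta V_\beta$. Let $\mathcal L$ be the subspace defined by
\begin{align}
w(h_{j,a})+\eta V&=\sum_{\beta:\,\beta_j\ne a}\bigl(w(c_\beta)+V_\beta\bigr)&&(j\in[p],\ a\in[g]),\label{eq:H}\\
\sum_{\beta:\,\beta_0=a}w(c_\beta)+\eta V&=\sum_{\beta:\,\beta_0\ne a}V_\beta&&(a\in[g]).\label{eq:C}
\end{align}
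Each equation \eqref{eq:H} contains a variable that occurs in no other equation. The equations \eqref{eq:C} contain disjoint nonempty sets of the variables $w(c_\beta)$. So $\mathcal L$ has codimension $(p+1)g$.

\emph{Every slack matrix with rows in $\mathcal L$ has large rank.}
Let $w$ be row $(\alpha,l)$ of such a matrix, scaled so that $V=1$. This is possible because $w(v_{\alpha,l})>0$. Since $w(h_{j,\alpha_j})=0$, equation \eqref{eq:H} gives
\[
\sum_{\beta:\,\beta_j\ne\alpha_j}\bigl(w(c_\beta)+V_\beta\bigr)=\eta\qquad\text{for each }j\in[p].
\]
Every $\beta\ne\alpha$ with $\beta_0=\alpha_0$ occurs in one of these sums, and $w(c_\alpha)=0$. Hence $\sum_{\beta_0=\alpha_0}w(c_\beta)\le p\eta$, and \eqref{eq:C} gives $\sum_{\beta_0\ne\alpha_0}V_\beta\le(p+1)\eta$. Altogether,
\[
\sum_{\beta\ne\alpha}V_\beta\le(2p+1)\eta<\tfrac12,\qquad\text{so}\qquad w(v_{\alpha,l})=V_\alpha>\tfrac12.
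\]
The square submatrix with rows $(\alpha,l)$ and columns $v_{\alpha,l}$ is thus strictly diagonally dominant. The rank is at least $(q-1)g^{p+1}$.

\emph{Such a slack matrix exists.}
Row $*$ is zero. To construct row $(\alpha,l)$, choose for each $j=0,\dots,p$ an element $\alpha^j\in\Omega$ that differs from $\alpha$ exactly in coordinate $j$. Call the following columns \emph{adjustable}:
\[
v_{\alpha^j,1}\quad(0\le j\le p),\qquad v_{\alpha,l},\qquad c_{(a,\alpha_1,\dots,\alpha_p)}\quad(a\ne\alpha_0),\qquad h_{j,a}\quad(a\ne\alpha_j).
\]
They are distinct, and none is adjacent to $(\alpha,l)$. Set $w=0$ on the neighbors of $(\alpha,l)$, and set $w=\delta$ on all other non-adjustable columns. We solve \eqref{eq:H} and \eqref{eq:C}, with $V$ replaced by $1$, together with the equation $V=1$. Each step below has only one undetermined variable per equation, and the error terms refer to $\delta\to0$.
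\begin{enumerate}
\item Equation \eqref{eq:H} with $a=\alpha_j$, and \eqref{eq:C} with $a=\alpha_0$, give $w(v_{\alpha^j,1})=\eta+O(\delta)$ for $0\le j\le p$.
\item The equation $V=1$ gives $w(v_{\alpha,l})=\frac34+O(\delta)$.
\item Equation \eqref{eq:C} with $a\ne\alpha_0$ gives $w(c_{(a,\alpha_1,\dots,\alpha_p)})\ge\frac34-\eta-O(\delta)$.
\item Equation \eqref{eq:H} with $a\ne\alpha_j$ gives $w(h_{j,a})\ge\frac34-\eta-O(\delta)$.
\end{enumerate}
All of these values are positive for small $\delta>0$. We obtain a slack matrix $\hat N$ with rows in $\mathcal L$.

\emph{The data.}
Every column has a nonadjacent row, so the sum of the rows of $\hat N$ is a strictly positive vector in $\mathcal L$. Hence $\mathcal L$ has a basis of strictly positive vectors. Let these be the rows of $Y_0$. Choose a positive diagonal matrix $\Lambda$ such that the columns $y_k$ of $Y=Y_0\Lambda$ are probability vectors. The nullity of $Y$ is $(p+1)g$. Let $S_k$ be the neighborhood of column $k$.

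There is a matrix $\hat A$ with $\hat AY_0=-\hat N$, and it satisfies $\argmax\hat Ay_k=S_k$ for all $k$. Conversely, let $A$ be any matrix with this property. Since $*\in S_k$ for every $k$, the matrix $(\one A_*-A)Y_0$ is a slack matrix. Its rows lie in $\mathcal L$, and its rank is at most $\rank A$. So $\rank A\ge(q-1)g^{p+1}$, and Lemma~\ref{lem:pad} finishes the proof.
\end{proof}

\section{Discussion and Future Work}

\paragraph{Genericity of the observations.}
Theorem~\ref{thm:dep} replaces genericity by a cost for the dependencies, and the resulting bound is constant when $p$, $q$ and $\nu$ are. With many more observations than pure strategies, $\nu$ is large and the dimension bound of~\cite{BBEW} is the better one. Theorem~\ref{thm:lbdep} shows that a substantially smaller bound for $q\ge2$ and fixed $p$ would need information beyond degeneracy and nullity. We have not determined the dependence on $\nu$ for $q\le1$, or the best factor in terms of $p$.

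\paragraph{Size of the payoffs.}
The proof of Lemma~\ref{lem:model} uses nested scales and may produce very long numbers. It is open whether rank $\rho(p,q)$ can always be reached with payoffs of polynomial bit length on rational data of nullity zero. The construction in Appendix~\ref{s.poly} loses $\min\{p,q\}+1$ in the rank.

\paragraph{Worst case versus individual data sets.}
Our bounds are optimal in the worst case over a class of data sets. A particular data set may do much better. For example, if all observations have full support, the support graph is complete and the zero game rationalizes the data. It would be useful to have an efficiently computable parameter that also accounts for dense patterns of this kind.

\begin{thebibliography}{99}

\bibitem{AFR} N.~Alon, P.~Frankl and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. In \emph{Proc.\ FOCS}, 1985.

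\bibitem{BBEW} S.~Barman, U.~Bhaskar, F.~Echenique and A.~Wierman. On the existence of low-rank explanations for mixed strategy behavior. arXiv:1311.2655.

\bibitem{BBEW2} S.~Barman, U.~Bhaskar, F.~Echenique and A.~Wierman. The empirical implications of rank in bimatrix games. In \emph{Proc.\ EC}, 2013.

\bibitem{Chan} S.~Chanpuriya, R.~A. Rossi, A.~Rao, T.~Mai, N.~Lipka, Z.~Song and C.~Musco. Exact representation of sparse networks with symmetric nonnegative embeddings. arXiv:2111.03030.

\bibitem{CDT} X.~Chen, X.~Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{J.\ ACM} 56(3), 2009.

\bibitem{Fang} W.~Fang, W.~Gao, Y.~Gao, F.~Gong, G.~Jing, Z.~Li, Y.~Shao and L.~Zhang. Rational realization of the minimum ranks of nonnegative sign pattern matrices. \emph{Czechoslovak Math.\ J.} 66:895--911, 2016.

\bibitem{Frankl} P.~Frankl. An extremal problem for two families of sets. \emph{European J.\ Combin.} 3:125--127, 1982.

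\bibitem{Gale} D.~Gale. Neighborly and cyclic polytopes. In \emph{Convexity}, Proc.\ Sympos.\ Pure Math.\ 7, 1963.

\bibitem{GJM} J.~Garg, A.~X. Jiang and R.~Mehta. Bilinear games: polynomial time algorithms for rank based subclasses. In \emph{Proc.\ WINE}, 2011.

\bibitem{Kalai} G.~Kalai. Intersection patterns of convex sets. \emph{Israel J.\ Math.} 48:161--174, 1984.

\bibitem{KS} V.~Kuleshov and O.~Schrijvers. Inverse game theory: learning utilities in succinct games. In \emph{Proc.\ WINE}, 2015.

\bibitem{LSS} L.~Lov\'asz, M.~Saks and A.~Schrijver. Orthogonal representations and connectivity of graphs. \emph{Linear Algebra Appl.} 114/115:439--454, 1989.

\bibitem{RSZ} L.~Rastanawi, R.~Sinn and G.~M. Ziegler. On the dimensions of the realization spaces of polytopes. arXiv:2007.00645.

\bibitem{Wang} Z.~Wang, H.~Yin, L.~Liu, H.~Tong, Y.~Song, G.~Wong and S.~See. $\R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844.

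\bibitem{WZ} R.~F. Wotzlaw and G.~M. Ziegler. A lost counterexample and a problem on illuminated polytopes. arXiv:0908.1698.

\bibitem{ZCL} J.~Ziani, V.~Chandrasekaran and K.~Ligett. Efficiently characterizing games consistent with perturbed equilibrium observations. arXiv:1603.01318.

\end{thebibliography}

\appendix

\section{A Polynomial-Time Construction}\label{s.poly}

Equilibrium algorithms take the payoffs as input, so it is useful to have a version of Theorem~\ref{thm:dep} with short payoffs.

\begin{proposition}
Given $p$, $q$ and a rationalizable data set with rational entries, nullity $\nu$ and a $(p,q)$-degenerate support graph, one can compute in polynomial time a rationalization of player rank at most $2(p+q)+1+2\nu(q+1)\binom{2\nu+p}{p}$.
\end{proposition}

\begin{proof}
Number the vertices of $G(\D)^+$ as $1,\dots,h$ in a $(p,q)$-degenerate order, and let $E(v)$ be the set of earlier neighbors of $v$. Put $d=\max\{1,\max_v|E(v)|\}$ and $\eps=1/(8h^{3d})$. Let $f_v(\tau)=\prod_{w\in E(v)}(\tau-w)^2$, and let $\ell_{v,w}$, for $w\in E(v)$, be the Lagrange basis polynomials for the nodes $E(v)$. Define polynomials successively by
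\[
g_v=f_v-\sum_{w\in E(v)}\eps^{v-w}g_w(v)\,\ell_{v,w}.
\]
On $[h]$ we have $|f_v|\le h^{2d}$ and $|\ell_{v,w}|\le h^{d-1}$. By induction, $|g_v-f_v|\le\frac14$ and $|g_v|\le2h^{2d}$ on $[h]$.

For $v$ and $w$ on opposite sides, define the entry $\eps^wg_v(w)+\eps^vg_w(v)$. If $w<v$, it equals $\eps^w$ times
\[
g_v(w)+\eps^{v-w}g_w(v).
\]
This quantity is zero for $w\in E(v)$, and it is at least $\frac34-\frac14$ otherwise. So the entries form a slack matrix. The degree of $g_v$ is at most $2p$ for rows and at most $2q$ for columns. The matrix is therefore a sum of two matrices of ranks at most $2p+1$ and $2q+1$.

With $Q=(h!)^d\eps^{-h}$, induction shows that $Q^vg_v$ has integer coefficients. Together with the bounds above, this shows that all the numbers have polynomial bit length. Lemma~\ref{lem:affine} now yields a slack matrix $N^0$ with $\arank N^0\le2(p+q)+1$.

Use this $N^0$ in the proof of Theorem~\ref{thm:dep}. An initial rationalization, which supplies $\hat N$ and $B$, is found by linear programming~\cite[Proposition~1]{BBEW}. There are at most $n$ rounds. Each consists of linear algebra and a Carath\'eodory reduction applied directly to $Z$, $\hat N$ and $N^0$, so bit lengths do not accumulate from round to round. The final formula $A=(\one N_1-N)Y^+$ is also computable in polynomial time.
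\end{proof}

\end{document}
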